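# Sharp almost sure rates for the last iterate of stochastic gradient methods with constant or line search based learning rates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

On a convex finite-sum problem, the mini batch stochastic gradient method with a constant learning rate converges almost surely when the variances of the search directions are summable. We determine how fast the objective decreases along a single run. If the variance bounds are nonincreasing, or if each term of the sum is convex, the optimality gap of the last iterate is almost surely $o(\log k/k)$. This rate is optimal in both cases, already for two functions of two variables, and without either condition no rate exists. The main tool is a deterministic inequality that compares the last iterate with the best one. It holds for any order of the mini batches and for learning rates computed on the current mini batch by a line search or by the Polyak rule. For convex terms with a common minimizer it also gives the rate $o(1/k)$ in expectation, and on every run under cyclic or reshuffled sampling.

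**KEYWORDS** Stochastic gradient methods; last iterate; almost sure convergence rates; line search; mini batch size

## 1. Introduction

We study the finite-sum problem

$$\min_{x\in\mathbb R^d}F(x)\equiv\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$

where $N\ge2$ and every $f_i$ has an $L$-Lipschitz continuous gradient. We write $X^*$ for the solution set and $F^*$ for the optimal value. Starting from a given $x^{(0)}$, the mini batch stochastic gradient (SG) method computes

$$x^{(k+1)}=x^{(k)}-\alpha_k g^{(k)},\qquad g^{(k)}=\nabla F_{\mathcal N_k}(x^{(k)}),\qquad F_{\mathcal N_k}=\frac1{N_k}\sum_{i\in\mathcal N_k}f_i,\tag{2}$$

with a learning rate $\alpha_k>0$ and a subset $\mathcal N_k\subseteq\{1,\dots,N\}$ of size $N_k\ge1$. The symbols $\mathbb E_k$ and $\mathbb P_k$ refer to conditioning on everything that precedes the draw of $\mathcal N_k$.

Franchini, Porta, Ruggiero, Trombini and Zanni [1] analyse (2) for unbiased directions such that

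$$\sigma_k^2\equiv\mathbb E_k\big[\|g^{(k)}-\nabla F(x^{(k)})\|^2\big]\le\varepsilon_k,\qquad \sum_k\varepsilon_k<\infty\quad\text{a.s.}\tag{3}$$

Their main result [1, Theorem 2.3] is that $x^{(k)}$ converges a.s. to a solution when $F$ is convex, $X^*\neq\emptyset$ and $\alpha_k=\alpha<1/L$. It gives no rate, and it does not cover the line search used in their algorithm LISA.

We find the exact almost sure rate in this theorem. For uniformly drawn mini batches and any $\alpha<2/L$, we prove in Theorem 2.6 that

$$F(x^{(k)})-F^*=o\Big(\frac{\log k}{k}\Big)\quad\text{a.s.}\tag{4}$$

whenever $k\varepsilon_k\to0$, and also, with no condition on $\varepsilon_k$ beyond (3), whenever the $f_i$ are convex. Theorem 3.1 shows that (4) is optimal in both cases and that convergence can be arbitrarily slow outside them. For convex $f_i$ with a common minimizer, Theorem 2.4 extends (4) to the line search of [1] and to biased sampling, so that $L$ need not be known.

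## 2. Last iterate estimates for the stochastic gradient method

We first review the available rates. We then treat convex components with arbitrary mini batches, and finally return to condition (3).

### 2.1. Earlier results

If (3) is strengthened to $\sum_k k\varepsilon_k<\infty$, a standard argument based on the descent lemma gives the rate $o(1/k)$. That argument fails under (3) alone, because the objective values are too far from being monotone.

Much attention has been paid to convex $f_i$ with a common minimizer, known as the interpolation regime. For line search and Polyak learning rates, the rates in [2,3] and the almost sure rates in [4] concern averages of the iterates. For the last iterate and a constant learning rate, the authors of [5] bound the expected gap by $\mathcal O(k^{-1+\alpha L/2})$. The closest result to ours is [6], where this bound is improved to $1/k$ up to logarithmic factors for all $\alpha<2/L$. For quadratics the logarithms can be removed [6,7].

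These bounds are dimension free, but they hold in expectation. Since they are not summable, Markov's inequality and the Borel–Cantelli lemma yield no almost sure rate from them. They also require a constant learning rate, and last iterate guarantees for adaptive rules such as Polyak's are asked for in [8].

Almost sure last iterate rates are studied in [9,10] for noise that need not vanish, where the optimal exponent is $1/3$ [10]. The high probability bounds of [11] contain the product of $\log k$ and the logarithm of the inverse failure probability. They would lead to $\log^2k$ where our estimate (14) has $\log k$.

Finally, it is known that a fixed dimension can limit the loss of the last iterate. For the deterministic subgradient method this was shown in [12] on the line and in [13] in every dimension; see [14] for Lipschitz stochastic losses. Lemma 2.2 and Theorem 2.3 below are in the spirit of these works. The use of earlier iterates as comparison points comes from [15].

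### 2.2. Convex components and arbitrary mini batches

In this subsection every $f_i$ is convex and bounded below. We set

$$h_i=f_i-\inf f_i,\qquad h=\frac1N\sum_{i=1}^Nh_i,\qquad h_{\mathcal N_k}=\frac1{N_k}\sum_{i\in\mathcal N_k}h_i .$$

If the $f_i$ have a common minimizer, then $h=F-F^*$. Any nonnegative function $H$ with $L$-Lipschitz gradient satisfies

$$\|\nabla H(x)\|^2\le2LH(x),\qquad \big|\sqrt{H(x)}-\sqrt{H(y)}\big|\le\sqrt{L/2}\,\|x-y\|.\tag{5}$$

The first inequality follows from the descent lemma, and the second from the first by differentiating $\sqrt{H+\epsilon}$ and letting $\epsilon\downarrow0$.

We allow three rules for the learning rate.

* **(R1)** A constant value $\alpha_k=\alpha\in(0,2/L)$.
* **(R2)** The line search of [1, Algorithm 1]. An arbitrary trial value in $[\alpha_{\min},\alpha_{\max}]\subset(0,\infty)$ is multiplied by $\beta\in(0,1)$ until
$$F_{\mathcal N_k}(x^{(k)}-\alpha_kg^{(k)})\le F_{\mathcal N_k}(x^{(k)})-\frac{\alpha_k}{2}\|g^{(k)}\|^2 .$$
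* **(R3)** The capped Polyak rule $\alpha_k=\min\{\alpha_{\max},\,h_{\mathcal N_k}(x^{(k)})/\|g^{(k)}\|^2\}$, with $\alpha_k=\alpha_{\max}$ if $g^{(k)}=0$ (see [3]).

In each case $\alpha_k$ stays in an interval $[\underline\alpha,\overline\alpha]\subset(0,\infty)$. One can take $\underline\alpha=\min\{\alpha_{\min},\beta/L\}$ for (R2) and $\underline\alpha=\min\{\alpha_{\max},1/(2L)\}$ for (R3).

Fix $\gamma\in(0,1]$. We mark the iterations whose mini batch carries a fraction $\gamma$ of the current loss:

$$\chi_k=1\ \text{ if }\ h_{\mathcal N_k}(x^{(k)})\ge\gamma\,h(x^{(k)}),\qquad\chi_k=0\ \text{ otherwise}.$$

**Lemma 2.1:** *Under any of (R1)–(R3) there are constants $0<c_1\le c_2$, depending only on $\gamma$, $N$, $L$ and the parameters of the rule, such that for every sequence of mini batches*

$$\|x^{(k+1)}-z\|^2\le\|x^{(k)}-z\|^2-c_1\chi_k\,h(x^{(k)})+c_2\,h(z)\qquad\forall\,k,\ \forall\,z\in\mathbb R^d,\tag{6}$$

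$$h(x^{(k)})\le\big(2+Lc_2(k-j)\big)\,h(x^{(j)})\qquad\forall\,j\le k.\tag{7}$$

**Proof:** Write $x=x^{(k)}$, $g=g^{(k)}$ and $H=h_{\mathcal N_k}$. For some $\theta\in(0,1/2)$ independent of $k$,

$$\alpha_k\|g\|^2\le(1-2\theta)\big(2H(x)+\|g\|^2/L\big).\tag{8}$$

For (R1) this follows from (5), with $1-2\theta=\alpha L/2$. For (R2) and (R3) we have $\alpha_k\|g\|^2\le2H(x)$ and $\alpha_k\le\alpha_{\max}$, so (8) holds with $1-2\theta=\alpha_{\max}L/(1+\alpha_{\max}L)$.

Since $H$ is convex with $L$-Lipschitz gradient, [16, Theorem 2.1.5] gives

$$2g^T(x-z)\ge2H(x)-2H(z)+\frac1L\|g-\nabla H(z)\|^2\ge2H(x)+\frac{1-\theta}{L}\|g\|^2-\frac2\theta H(z).$$

The last step uses $\|g-w\|^2\ge(1-\theta)\|g\|^2-(1/\theta-1)\|w\|^2$ and (5). Combining this with (8),

$$\|x^{(k+1)}-z\|^2-\|x-z\|^2=\alpha_k\big(\alpha_k\|g\|^2-2g^T(x-z)\big)\le\alpha_k\Big(-4\theta H(x)+\frac2\theta H(z)\Big).$$

As $H(x)\ge\gamma\chi_kh(x)$ and $H(z)\le Nh(z)$, we obtain (6) with $c_1=4\theta\underline\alpha\gamma$ and $c_2=2N\overline\alpha/\theta$.

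Summing (6) with $z=x^{(j)}$ gives $\|x^{(k)}-x^{(j)}\|^2\le c_2(k-j)h(x^{(j)})$. By (5), $h(y)\le2h(x)+L\|y-x\|^2$ for all $x,y$, and (7) follows. ■

Inequality (7) allows the loss to grow linearly in time. The next lemma will rule this out. It says that a sequence in $\mathbb R^d$ cannot keep approaching all of its own earlier points.

**Lemma 2.2:** *Let $y_1,\dots,y_{n+1}\in\mathbb R^d$ with $y_l\ne y_{l+1}$ for all $l\le n$, and set $M_{il}=\|y_l-y_i\|^2-\|y_{l+1}-y_i\|^2$. If*

$$\sum_{l=j}^n|M_{il}|\le3\sum_{l=j}^nM_{il}\qquad\text{for all }1\le i<j\le n,\tag{9}$$

*then $n\le C_0d$, with $C_0=21000$.*

**Proof:** We show that the increments $u_l=y_{l+1}-y_l$ are nearly orthogonal on average. Translate the points so that $y_{n+1}=0$, and let $\delta_l=\|u_l\|>0$. By (9),

$$A_{ij}\equiv\sum_{l=j}^nM_{il}=\|y_j-y_i\|^2-\|y_i\|^2=\|y_j\|^2-2y_i^Ty_j\ge0,\qquad i<j\le n.\tag{10}$$

Taking $j=i+1$ gives $\|y_i\|\le\delta_i$, which also holds for $i=n$. For $i<n$ we further have

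$$\|y_{i+2}-y_i\|^2=\delta_i^2-M_{i,i+1}\le\delta_i^2+3A_{i,i+1}\le4\delta_i^2,$$

and hence $\delta_{i+1}\le3\delta_i$.

Fix $i<n$. Let $j_1=i+1$ and, as long as it exists, let $j_{s+1}$ be the first index $l\in(j_s,n]$ with $\delta_l\le\delta_{j_s}/2$. The vectors $q_s=y_{j_s}/\delta_{j_s}$ have norm at most one. For $s<t$, inequality (10) gives

$$q_s^Tq_t\le\frac{\|y_{j_t}\|^2}{2\delta_{j_s}\delta_{j_t}}\le\frac{\delta_{j_t}}{2\delta_{j_s}}\le2^{-(t-s)-1}.$$

For nonnegative coefficients $a_s$ it follows that

$$\Big\|\sum_sa_sq_s\Big\|^2\le\sum_sa_s^2+\sum_{r\ge1}2^{-r}\sum_sa_sa_{s+r}\le2\sum_sa_s^2 .$$

Splitting arbitrary coefficients into positive and negative parts gives the same bound with $4$ in place of $2$. Thus the matrix with columns $q_s$ has operator norm at most $2$, and

$$\sum_s(y_i^Tq_s)^2\le4\|y_i\|^2\le4\delta_i^2 .$$

We also have $\sum_s\delta_{j_s}^2\le\frac43\delta_{i+1}^2\le12\delta_i^2$ and, by (10), $0\le A_{ij_s}/\delta_{j_s}\le\delta_{j_s}+2|y_i^Tq_s|$.

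The indices $j_s$ divide $\{i+1,\dots,n\}$ into consecutive groups, and $\delta_l>\delta_{j_s}/2$ in the group that starts at $j_s$. Applying (9) with $j=j_s$ to each group, we obtain

$$\sum_{l=i+1}^n\frac{M_{il}^2}{\delta_l^2}\le36\sum_s\frac{A_{ij_s}^2}{\delta_{j_s}^2}\le36\,(2\cdot12+8\cdot4)\,\delta_i^2=2016\,\delta_i^2 .\tag{11}$$

Let $\Gamma$ be the Gram matrix of the $n$ unit vectors $u_l/\delta_l$. Since $2u_i^Tu_l=M_{i+1,l}-M_{il}$, inequality (11) gives, for $i\le n-2$,

$$\sum_{l\ge i+2}\Gamma_{il}^2\le1008\,\frac{\delta_{i+1}^2+\delta_i^2}{\delta_i^2}\le10080 .$$

The entries on the three central diagonals have absolute value at most one, so $\sum_{i,l}\Gamma_{il}^2\le C_0n$. Since $\Gamma$ has rank at most $d$, the classical trace bound for the rank (Cauchy–Schwarz applied to the eigenvalues) yields

$$n^2=(\operatorname{tr}\Gamma)^2\le d\sum_{i,l}\Gamma_{il}^2\le C_0dn.\qquad■$$

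Fix $\lambda\in(0,1]$. We call a time $T\ge0$ *regular* if

$$\sum_{t=s}^{T-1}\chi_t\ge\lambda(T-s)\qquad\text{for all }0\le s\le T .$$

The time $0$ is regular. Let $\ell_k$ be the distance from $k$ to the last regular time not exceeding $k$.

**Theorem 2.3:** *Let the $f_i$ be convex and bounded below, and let $\{x^{(k)}\}$ be generated by (2) with one of (R1)–(R3) and any sequence of mini batches. Then*

$$h(x^{(k)})\le C\,(1+\ell_k)\min_{j\le k}h(x^{(j)})\qquad\forall\,k,\tag{12}$$

*where $C=BK^{C_0d}$, $B=2+Lc_2$ and $K=2Bc_2/(c_1\lambda)$.*

**Proof:** Let $T=k-\ell_k$ and $\eta_1=\min_{t\le T}h(x^{(t)})$. By (7), $h(x^{(k)})\le B(1+\ell_k)h(x^{(j)})$ for $T\le j\le k$. It therefore suffices to prove that

$$h(x^{(T)})\le K^{C_0d}\eta_1.$$

This follows from (7) if $\eta_1=0$, so we may assume $0<\eta_1<h(x^{(T)})$.

Set $\eta_i=K^{i-1}\eta_1$, and let $n$ be the largest index with $\eta_n<h(x^{(T)})$. Then $h(x^{(T)})\le K^n\eta_1$, and we must show that $n\le C_0d$.

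For $i\le n$, let $t_i<T$ be the last time in $[0,T]$ at which $h(x^{(t)})\le\eta_i$. By (7), one iteration multiplies $h$ by at most $B$. Hence

$$h(x^{(t)})>\eta_i/B\qquad\text{for }t_i\le t\le T.\tag{13}$$

Put $t_{n+1}=T$ and $y_i=x^{(t_i)}$. Since $K\ge B$, we have $h(y_i)\le\eta_i<h(y_{i+1})$ for $i\le n$. Thus consecutive points are distinct and the times $t_i$ increase strictly.

Fix $i<j\le n$. For $t_j\le t<T$, inequality (13) gives $h(x^{(t)})\ge K\eta_i/B=2c_2\eta_i/(c_1\lambda)$. So (6) with $z=y_i$ implies

$$\Delta_t\equiv\|x^{(t)}-y_i\|^2-\|x^{(t+1)}-y_i\|^2\ge c_2\eta_i\Big(\frac{2\chi_t}{\lambda}-1\Big).$$

Because $T$ is regular, $\sum_{t=t_j}^{T-1}\Delta_t\ge c_2\eta_i(T-t_j)$. Moreover, the negative part of each $\Delta_t$ is at most $c_2\eta_i$. Therefore

$$\sum_{t=t_j}^{T-1}|\Delta_t|\le\sum_{t=t_j}^{T-1}\Delta_t+2c_2\eta_i(T-t_j)\le3\sum_{t=t_j}^{T-1}\Delta_t .$$

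For $l\ge j$, the quantity $M_{il}$ is the sum of $\Delta_t$ over $t_l\le t<t_{l+1}$. Hence (9) holds, and Lemma 2.2 gives $n\le C_0d$. ■

No probability has been used so far. The sampling scheme enters only through the size of $\ell_k$.

**Theorem 2.4:** *Let the $f_i$ be convex with a common minimizer, and let $\{x^{(k)}\}$ be generated by (2) with one of (R1)–(R3).*

*(a) Suppose that $\mathbb P_k(i\in\mathcal N_k)\ge p>0$ for all $i$ and $k$. Then, almost surely, $x^{(k)}$ converges to a point of $X^*$, the gaps $F(x^{(k)})-F^*$ are summable, and (4) holds. Moreover,*

$$\mathbb E[F(x^{(k)})-F^*]=o(1/k).$$

*(b) Suppose that any $m$ consecutive mini batches cover $\{1,\dots,N\}$, for some fixed $m$, as in cyclic or reshuffled sampling. Then, on every run, $x^{(k)}$ converges to a point of $X^*$ and $F(x^{(k)})-F^*=o(1/k)$.*

**Proof:** Here $h=F-F^*$. For every $x^*\in X^*$, inequality (6) shows that $\|x^{(k)}-x^*\|$ is nonincreasing and that

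$$\sum_k\chi_kh(x^{(k)})\le R\equiv\|x^{(0)}-x^*\|^2/c_1 .$$

Once we know that $h(x^{(k)})\to0$, the bounded sequence $x^{(k)}$ has a limit point in $X^*$, and it converges to that point by monotonicity of the distance.

Let $\underline h_k=\min_{j\le k}h(x^{(j)})$. This sequence is nonincreasing, so $k\underline h_k\to0$ whenever it is summable.

(a) Take $\gamma=1/N$ and $\lambda=p/2$. If $\mathcal N_k$ contains an index that maximizes $h_i(x^{(k)})$, then $\chi_k=1$. Hence $\mathbb E_k[\chi_k]\ge p$ and $\sum_k\mathbb E[h(x^{(k)})]\le R/p$. In particular, the gaps are summable and $k\underline h_k\to0$ a.s.

Let $W_s=\sum_{t<s}(\chi_t-\lambda)$. The time $k-\ell_k$ is the last maximizer of $W$ on $[0,k]$. So $\ell_k=n\ge1$ implies $\sum_{t=k-n}^{k-1}\chi_t<pn/2$, and the Azuma–Hoeffding inequality gives

$$\mathbb P(\ell_k=n)\le e^{-p^2n/2}.$$

By the Borel–Cantelli lemma, $\ell_k=\mathcal O(\log k)$ a.s. Now (4) follows from (12).

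The variables $\ell_k$ are tight, so (12) also shows that $k\,h(x^{(k)})\to0$ in probability. At least $\lambda(k-\ell_k)$ iterations before the regular time $k-\ell_k$ have $\chi_t=1$, whence

$$k\underline h_k\le R/\lambda+\ell_k\,h(x^{(0)}).$$

By (12), $k\,h(x^{(k)})$ is at most a constant multiple of $(1+\ell_k)^2$. It is therefore bounded in $L^2$, and its expectation tends to zero.

(b) Take $\gamma=(\sqrt N+m\overline\alpha L)^{-2}$ and $\lambda=1/m$. We claim that any $m$ consecutive iterations contain one with $\chi_t=1$.

Suppose not, and let $\bar h>0$ be the largest value of $h(x^{(t)})$ over these iterations. Then $h_{\mathcal N_t}(x^{(t)})<\gamma\bar h$ for each of them. By (5), each of these steps has length at most $\overline\alpha\sqrt{2L\gamma\bar h}$ and changes every $\sqrt{h_i}$ by at most $\overline\alpha L\sqrt{\gamma\bar h}$. Some index $i$ has $h_i\ge\bar h$ at the iterate where $\bar h$ is attained. At an iteration whose mini batch contains $i$, we have $h_i<N\gamma\bar h$. Consequently

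$$\sqrt{\bar h}<(\sqrt N+m\overline\alpha L)\sqrt{\gamma\bar h}=\sqrt{\bar h},$$

a contradiction.

If $T$ is regular and $t$ is the first time from $T$ on with $\chi_t=1$, then $t+1\le T+m$ and $t+1$ is regular. Hence $\ell_k<m$. The claim and the bound $\sum_k\chi_k\underline h_k\le R$ also show that $\underline h_k$ is summable. The conclusion follows from (12). ■

### 2.3. Variable mini batch size and summable variances

We return to the setting of [1], in which only $F$ is assumed convex. The size $N_k$ may be any function of the past. Given the past, $\mathcal N_k$ is uniformly distributed among the subsets of that size, so $g^{(k)}$ is unbiased. We need the following form of the Robbins–Siegmund theorem.

**Lemma 2.5 ([17]):** *Let $Y_k,U_k,Z_k$ be nonnegative adapted random variables with $\mathbb E_k[Y_{k+1}]\le Y_k-U_k+Z_k$ and $\sum_kZ_k<\infty$ a.s. Then, almost surely, $Y_k$ has a finite limit and $\sum_kU_k<\infty$.*

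In the next theorem the convergence of the iterates follows from the usual argument, as in [1]. The contribution is the rate. The proof of (14) uses a Moreau envelope with a varying parameter, a device that also appears in [10].

**Theorem 2.6:** *Let $F$ be convex with $X^*\ne\emptyset$. Let $\{x^{(k)}\}$ be generated by (2) with uniformly drawn mini batches and $\alpha_k=\alpha\in(0,2/L)$, and assume (3). Then, almost surely, $x^{(k)}$ converges to a point of $X^*$ and*

$$F(x^{(k)})-F^*\le o\Big(\frac1k\Big)+C_1N^2\log k\max_{\lfloor k/2\rfloor\le j<k}\sigma_j^2,\tag{14}$$

*where $C_1$ depends only on $\alpha$ and $L$. Moreover, $F(x^{(k)})-F^*=o(\log k/k)$ a.s. in each of the following cases:*

*(i) $k\varepsilon_k\to0$ a.s., which is automatic if $\{\varepsilon_k\}$ is nonincreasing;*

*(ii) every $f_i$ is convex.*

**Proof:** *Convergence.* For $x^*\in X^*$, cocoercivity of $\nabla F$ and convexity give

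$$\mathbb E_k[\|x^{(k+1)}-x^*\|^2]\le\|x^{(k)}-x^*\|^2-\alpha(2-\alpha L)\big(F(x^{(k)})-F^*\big)+\alpha^2\sigma_k^2 .$$

By Lemma 2.5, almost surely $F(x^{(k)})\to F^*$ and $\|x^{(k)}-x^*\|$ converges for all $x^*$ in a countable dense subset of $X^*$. By the triangle inequality it then converges for all $x^*\in X^*$. The sequence is bounded and its limit points lie in $X^*$, so it converges to some $\bar x\in X^*$.

*Size of the noise.* Let $e_k=g^{(k)}-\nabla F(x^{(k)})$ and $S(x)=\frac1N\sum_i\|\nabla f_i(x)-\nabla F(x)\|^2$. The variance formula for sampling without replacement and Jensen's inequality give

$$\sigma_k^2=\frac{N-N_k}{N_k(N-1)}\,S(x^{(k)}),\qquad\|e_k\|^2\le\frac N{N_k}\,S(x^{(k)}).\tag{15}$$

Since $e_k=0$ when $N_k=N$, in all cases $\|e_k\|^2\le N^2\sigma_k^2$.

*One step for the envelope.* Let $\Phi_0=F$ and, for $\mu>0$,

$$\Phi_\mu(x)=\min_z\Big\{F(z)+\frac{\|x-z\|^2}{2\mu}\Big\}=\max_w\Big\{w^Tx-F^{\rm c}(w)-\frac\mu2\|w\|^2\Big\},$$

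where $F^{\rm c}$ is the convex conjugate of $F$. The dual formula also holds for $\mu=0$. We use the following standard facts [18]. The maximizer is $w=\nabla\Phi_\mu(x)$, and it satisfies $w=\nabla F(x-\mu w)$. Since $F^{\rm c}$ is $1/L$-strongly convex, $\nabla\Phi_\mu$ is Lipschitz continuous with constant $L/(1+\mu L)$.

Inserting this $w$ in the dual formula for a parameter $\mu'\ge\mu$ gives

$$\Phi_\mu(x)\le\Phi_{\mu'}(x)+\frac{\mu'-\mu}2\|w\|^2 .\tag{16}$$

Put $G=\nabla F(x)$. Cocoercivity at the points $x$ and $x-\mu w$ reads $\|G-w\|^2\le\mu L(G-w)^Tw$. It implies $G^Tw\ge\|w\|^2$. It also says that $w$ lies in the ball whose diameter joins $G/(1+\mu L)$ and $G$, so $G^Tw\ge\|G\|^2/(1+\mu L)$.

Choose $\vartheta>0$ with $\kappa\equiv1-(1+\vartheta)\alpha L/2>0$. We apply the descent lemma to $\Phi_\mu$, and use $\|G+e\|^2\le(1+\vartheta)\|G\|^2+(1+1/\vartheta)\|e\|^2$ together with the two lower bounds on $G^Tw$. This gives, for every vector $e$,

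$$\Phi_\mu\big(x-\alpha(G+e)\big)\le\Phi_\mu(x)-\kappa\alpha\|w\|^2-\alpha w^Te+\frac{C_2\|e\|^2}{1+\mu L},\tag{17}$$

with $C_2=\alpha^2L(1+1/\vartheta)/2$.

*Summation.* Fix $k\ge2$ and set

$$j_0=\lfloor k/2\rfloor,\qquad\mu_j=\kappa\alpha(k-j),\qquad w_j=\nabla\Phi_{\mu_{j+1}}(x^{(j)}),\qquad\bar\sigma_k^2=\max_{j_0\le j<k}\sigma_j^2 .$$

Apply (17) and then (16) at $x^{(j)}$, with $\mu=\mu_{j+1}$ and $\mu'=\mu_j$, and sum over $j_0\le j<k$. Using $\mu_k=0$ and taking $z=\bar x$ in the definition of $\Phi_{\mu_{j_0}}$, we obtain

$$F(x^{(k)})-F^*\le\frac{\|x^{(j_0)}-\bar x\|^2}{\kappa\alpha k}+\alpha\sum_{j=j_0}^{k-1}\Big(-w_j^Te_j-\frac\kappa2\|w_j\|^2\Big)+C_3N^2\bar\sigma_k^2\log k,\tag{18}$$

where $C_3$ depends only on $\alpha$ and $L$. The first term on the right is $o(1/k)$ a.s.

Both $w_j$ and $\sigma_j$ are determined before the draw of $\mathcal N_j$. For every $\nu>0$, Hoeffding's lemma gives

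$$\mathbb E_j\Big[\exp\Big(-\nu w_j^Te_j-\frac{\nu^2}2N^2\sigma_j^2\|w_j\|^2\Big)\Big]\le1 .$$

By Markov's inequality, with probability at least $1-k^{-4}$,

$$-\sum_{j=j_0}^{k-1}w_j^Te_j\le\frac\nu2N^2\bar\sigma_k^2\sum_{j=j_0}^{k-1}\|w_j\|^2+\frac{4\log k}\nu .$$

By the Borel–Cantelli lemma, almost surely this holds for all large $k$ and simultaneously for all $\nu\in\{1,\dots,k^2\}$. Choose $\nu=\min\{k^2,\lfloor\kappa/(N^2\bar\sigma_k^2)\rfloor\}$, with $\nu=k^2$ if $\bar\sigma_k=0$. This value is at least one for large $k$, because $\bar\sigma_k\to0$. The sum in (18) is then at most

$$4\log k\,\big(k^{-2}+2N^2\bar\sigma_k^2/\kappa\big).$$

This proves (14), and case (i) follows.

*Case (ii).* If almost surely $N_k=N$ for all large $k$, then $\sigma_k$ is eventually zero and (14) gives the claim. Otherwise there is a run on which $x^{(k)}\to\bar x\in X^*$, $\sigma_k\to0$, and $N_k<N$ infinitely often. By (15), $S(\bar x)=0$, so $\nabla f_i(\bar x)=\nabla F(\bar x)=0$ for every $i$. The convex functions $f_i$ thus have a common minimizer, and Theorem 2.4(a) applies with $p=1/N$. ■

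## 3. Worst-case examples

This section shows that neither the logarithm nor the alternative between (i) and (ii) can be removed from Theorem 2.6.

**Theorem 3.1:** *Let $\rho_k>0$ with $\rho_k\to0$. There are three instances of (1)–(2), with $d=N=2$, uniformly drawn mini batches and $\alpha_k=1/2<1/L$, in which $F$ is convex, $X^*\neq\emptyset$ and (3) holds, and which have the following properties.*

*(a) In the first, the $f_i$ are convex with a common minimizer, $N_k=1$, and*

$$\limsup_{k\to\infty}\frac{k\,(F(x^{(k)})-F^*)}{\rho_k\log k}=\infty\quad\text{a.s.}\tag{19}$$

*(b) In the second, $\{\varepsilon_k\}$ is deterministic and nonincreasing, and (19) holds.*

*(c) In the third, $N_k=1$ and $\limsup_k(F(x^{(k)})-F^*)/\rho_k=\infty$ a.s.*

The line search (R2) accepts any trial value not exceeding $1/L$. Part (a) therefore shows that the almost sure rate in Theorem 2.4(a) is optimal for that rule too. The proof occupies the rest of the section.

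### 3.1. Common setting

Replacing $\rho_k$ by $\sup_{j\ge k}\rho_j$, we may assume that it is nonincreasing. We write $x^{(k)}=(u_k,v_k)$ and start from $(1,0)$. In all three instances $F^*=0$.

Choose integers $n_1\ge32$ and $n_{j+1}\ge2n_j$ so large that $T_j=4^{n_j}$ satisfies $\rho_{T_j/2}\le16^{-j}$. Define

$$b_j=2^{-j},\qquad a_j=\frac1{4\sqrt{T_j}},\qquad\psi(u)=\frac12\sum_{j\ge1}a_j^2(u-b_j)_+^2 .$$

Since $\sum_{i\ge j}a_i^2\le2a_j^2$, we have

$$\tfrac12\psi'(u)\le\frac u{16}\quad(u\ge0),\qquad\tfrac12\psi'(u)\le\frac{b_j}{8T_j}\quad(u\le2b_j).\tag{20}$$

Let $\tau_j$ be the first time at which $u_k\le2b_j$. In the first two instances we will have $u_k\to0$ and $0\le u_k-u_{k+1}\le\psi'(u_k)/2$. Then (20) gives $u_{\tau_j}\ge7b_j/4$ and

$$u_k\in[\tfrac32b_j,\,2b_j]\qquad\text{for }\tau_j\le k\le\tau_j+T_j.\tag{21}$$

In those instances $N_k=1$ for $\tau_j\le k<\tau_j+T_j$. Take $\lfloor T_j/(2n_j)\rfloor$ consecutive disjoint blocks of $n_j$ iterations in the second half of this window. Call a block *pure* if the index $1$ is drawn throughout it. As $\tau_j$ is a stopping time, the probability that no block is pure is at most

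$$\exp\big(-2^{-n_j}\lfloor4^{n_j}/(2n_j)\rfloor\big),$$

which is summable in $j$. So, almost surely, a pure block exists for all large $j$.

To prove (19) it suffices to show that, at some iterate of any pure block (its endpoints included),

$$F(x^{(k)})\ge2^{-12}\,8^{-j}\,n_j/T_j.\tag{22}$$

Indeed, at such a time $k\ge T_j/2$, so $k/\log k\ge T_j/(2n_j\log4)$ and $\rho_k\le16^{-j}$. The ratio in (19) is then at least a constant multiple of $2^j$.

### 3.2. Convex components

Let

$$f_1(u,v)=\frac12\sum_{j\ge1}r_j(u,v)^2,\qquad r_j(u,v)=\Big(a_j(u-b_j)-\frac v{\sqrt{n_j}}\Big)_+,\qquad f_2(u,v)=\frac{v^2}2,$$

and $N_k=1$. Both functions are convex, and we can take $L=1$ because $\sum_j(a_j^2+1/n_j)\le1$. Their common minimizers form the set $\{u\le0,\ v=0\}$. By Theorem 2.4(a), the iterates converge to this set and $\sum_kF(x^{(k)})<\infty$ a.s. Since $\sigma_k^2\le2F(x^{(k)})$ by (5), condition (3) holds with $\varepsilon_k=\sigma_k^2$.

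Drawing the index $2$ halves $v$. Drawing the index $1$ decreases $u$ by $\frac12\sum_ja_jr_j$ and increases $v$ by $\frac12\sum_jr_j/\sqrt{n_j}$. Hence $v_k\ge0$ and $0\le u_k-u_{k+1}\le\psi'(u_k)/2$. It follows that $u_k\to0$ and (21) holds.

Put $A=a_jb_j/2$. Along a pure block, $v$ is nondecreasing and $r_j\ge A-v/\sqrt{n_j}$. So $v$ gains at least $A/(4\sqrt{n_j})$ per iteration while $v\le\sqrt{n_j}A/2$. At the end of the block $v\ge\sqrt{n_j}A/4$, and

$$F\ge\frac{v^2}4\ge\frac{n_jA^2}{64}=2^{-12}\,4^{-j}\,\frac{n_j}{T_j}.$$

This gives (22) and proves (a).

### 3.3. Nonincreasing variance bounds

Let $s_j=(8^{-j}/T_j)^{1/2}$, so that $n_js_j\le s_{j-1}\le1$ for $j\ge2$. Let $\varphi$ be the even convex function with $\varphi(0)=0$ and

$$\varphi'(v)=\frac14\sum_{j\ge1}\min\{s_j,(v-s_j)_+\},\qquad v\ge0 .$$

The intervals $[s_j,2s_j]$ are disjoint, so $\varphi'$ is $\frac14$-Lipschitz.

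Fix a smooth function $\zeta$ supported in $(1.4,2.2)$ and equal to one on $[3/2,2]$. Fix a smooth compactly supported function $\xi$ with $|\xi'|\le1$ and $\xi(v)=v$ on $[-1,1]$. Define

$$F=\psi(u)+\varphi(v),\qquad P=\xi(v)\sum_{j\ge1}s_j\zeta(u/b_j),\qquad f_1=F-P,\qquad f_2=F+P.$$

The terms of $P$ have disjoint supports. Its $C^2$ norm is at most a fixed multiple of $\sum_js_j/b_j^2$, so we can take $L=1$ if $n_1$ is large.

The deterministic sequence $u_{k+1}=u_k-\psi'(u_k)/2$ decreases to zero and defines the times $\tau_j$. Use $N_k=1$ in the windows $\tau_j\le k<\tau_j+T_j$, and $N_k=2$ at all other times. By (21), $\partial_uP=0$ and $\partial_vP=s_j\xi'(v)$ during the $j$th window. The first coordinate of the SG iterates is therefore this deterministic sequence. Moreover $\sigma_k^2\le s_j^2$ in the $j$th window, and $\sigma_k=0$ outside the windows.

Before time $\tau_j$, each step lowers $u$ by at least $a_j^2b_j/2$, so $\tau_j\le2^{j+5}T_j$. Set $\varepsilon_k=s_j^2$ for $\tau_{j-1}+T_{j-1}\le k<\tau_j+T_j$, with $\tau_0=T_0=0$. This sequence is deterministic and nonincreasing, and its sum is at most $\sum_j(2^{j+5}+1)8^{-j}<\infty$.

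Suppose that $|v|<n_js_j/8$ at all iterates of a pure block, with $j\ge2$. At these iterates $\xi'(v)=1$ and $|\varphi'(v)|\le\frac14\sum_{i\ge j}s_i\le s_j/2$. Each of the $n_j$ steps then increases $v$ by at least $s_j/4$, which contradicts the assumed bound. So at some iterate $|v|\ge n_js_j/8\ge4s_j$, and there

$$F\ge\varphi(v)\ge\frac{s_j}4(|v|-2s_j)\ge\frac{n_js_j^2}{64}.$$

This gives (22) and proves (b).

### 3.4. Arbitrarily slow convergence

Let $\eta_i=16^{-i}$, and let $\omega(s)$ be one tenth of the distance from $s$ to the complement of $\bigcup_{i\ge1}(\eta_i,4\eta_i)$. Define

$$F=\psi(u)+\frac{v^2}2,\qquad f_{1,2}=F\mp\int_0^{u+v}\omega(s)\,ds,$$

so that we can take $L=6/5$. With $N_k=1$ and $\omega_k=\omega(u_k+v_k)$, the iteration is

$$u_{k+1}=u_k-\tfrac12\psi'(u_k)\pm\tfrac12\omega_k,\qquad v_{k+1}=\tfrac12v_k\pm\tfrac12\omega_k,$$

with the same fair random sign in both equations.

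If $u_k>0$ and $|v_k|\le u_k/4$, then $\omega_k\le u_k/8$. Together with (20), this gives

$$\tfrac78u_k\le u_{k+1}\le\tfrac{17}{16}u_k,\qquad|v_{k+1}|\le\tfrac3{16}u_k\le\tfrac14u_{k+1}.$$

By induction these inequalities hold for all $k$. Since $\omega_k\neq0$ only when $u_k<1/3$, we also have $0<u_k\le1$.

From $\mathbb E_k[u_{k+1}]=u_k-\psi'(u_k)/2$ we get $\sum_k\mathbb E[\psi'(u_k)]\le2$. Next,

$$\mathbb E_k[u_{k+1}^2]\ge u_k^2-\psi'(u_k)+\omega_k^2/4,$$

so $\sum_k\mathbb E[\omega_k^2]<\infty$. As $\sigma_k^2=2\omega_k^2$, condition (3) holds with $\varepsilon_k=\sigma_k^2$. Theorem 2.6 then gives $u_k\to0$ a.s.

Fix $i$ and put $j=4i-2$, so that $2b_j=8\eta_i$. At time $\tau_j$ we have $u_{\tau_j}\ge7\eta_i$. While $u_k\in[6\eta_i,8\eta_i]$, the sum $u_k+v_k$ lies in $[4.5\eta_i,10\eta_i]$, where $\omega$ vanishes. By (20), $u_k$ stays in $[6\eta_i,8\eta_i]$ for at least $T_j$ iterations.

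The first time $k$ with $u_k\le2\eta_i$ therefore satisfies $k\ge T_j$. At that time $u_k\ge7\eta_i/4$, so $u_k+v_k\in[\frac{21}{16}\eta_i,\frac52\eta_i]$ and $\omega_k\ge\eta_i/32$. The recursion for $v$ gives

$$\max\{|v_k|,|v_{k+1}|\}\ge\omega_k/3\ge\eta_i/96.$$

At one of the times $k$ and $k+1$ we thus have $F\ge16^{-2i}/(2\cdot96^2)$, whereas $\rho\le16^{-(4i-2)}$ at both. Letting $i\to\infty$ proves (c) and completes the proof of Theorem 3.1. ■

## 4. Conclusions

For uniformly drawn mini batches, we have determined the almost sure rate in the convergence theorem of [1]. It is $o(\log k/k)$ when the variance bounds are nonincreasing or the components are convex. It cannot be improved in either case, and summability of the variances alone implies no rate.

For convex components with a common minimizer, the same rate holds with line search and Polyak learning rates. There the logarithm is caused by rare stretches of uninformative mini batches, and it disappears in expectation and under reshuffling.

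The constant in Theorem 2.3 depends on $N$ and is exponential in $d$. The results therefore describe the asymptotic behaviour on each fixed problem, and they do not replace the dimension-free bounds of [6] at a given horizon. The best dependence on $d$ and $N$ is not settled here.
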